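# Neural Complexity without Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural complexity $\mathcal C_N$ of Tononi, Sporns and Edelman measures the information shared by complementary parts of a system. For Ornstein–Uhlenbeck dynamics on a directed network, Barnett, Buckley and Bullock expanded it to third order in the connection weights and concluded that it is driven by cyclic motifs. We ask how complex a network can be if it has no cycles.

We treat this model on stable networks of $n$ identical nodes without self-connections. We prove that $\mathcal C_N/(n+1)$ is comparable to the entropy gained through coupling, with constants depending only on the operator norm of the connection matrix. If that norm is bounded and the spectrum stays a fixed distance from instability, then $\mathcal C_N=O(n^3)$. This order is reached exactly when some frequency is amplified exponentially in $n$. A directed chain reaches it once its weight $g$ exceeds the relaxation rate $1$. For the chain, and for feedforward lattices with exponentially decaying weights, we express $\lim\mathcal C_N/n^3$ through logarithmic capacities. For the chain the limit is asymptotic to $\frac{\sqrt2}{6\pi}(g-1)^{3/2}$ as $g\downarrow1$ and tends to $0.0744\ldots$ as $g\to\infty$. Finally, we determine the largest cubic coefficient among feedforward networks of norm at most $M$ to within a factor of $12$, and to leading order as $M\downarrow1$.

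## I. Introduction

Information theoretic measures describe what a network does, while graph theory describes how it is wired. Connecting the two usually requires weak coupling, so that a measure can be expanded in counts of small subgraphs. Such an expansion may miss effects that accumulate along paths as long as the network itself. Here we study a case in which those effects dominate.

Tononi, Sporns and Edelman [1] proposed neural complexity to detect the coexistence of local segregation and global integration. Its dependence on topology was explored numerically by Sporns *et al.* [2] and perturbatively by De Lucia *et al.* [3]. Barnett, Buckley and Bullock [4,5] moved the Gaussian model to continuous time. They showed that its leading terms count edges, reciprocal pairs and triangles, and suggested that longer cycles supply the later terms. They also recommended fixing the spectral radius when comparing networks, and regarded a small spectral radius as a sign that their approximation is accurate.

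A feedforward network, meaning one without directed cycles, has spectral radius zero. A chain has no cycles even when directions are ignored. On the account above, such networks should be unremarkable. How complex can they be?

Two lines of work bear on this question. For variables with a fixed finite alphabet, Buzzi and Zambotti [6] found the maximum of $\mathcal C_N$ asymptotically, and it is of order $n^2$. Separately, non-normal systems are well known to amplify their inputs [7], and this improves the memory [8] and communication rate [9] of directed chains. The closest phenomenon we know of is the entanglement entropy of order $n^2$ found by Lee *et al.* [10] in a non-reciprocal quantum chain. Their results are analytical for small subsystems and numerical for extensive ones. Neural complexity requires the entropies of randomly scattered subsystems of every density.

We first compare complexity with entropy, at arbitrary coupling strength (Theorem 1). We then show that, for bounded norm and a fixed stability margin, the largest possible order of $\mathcal C_N$ is $n^3$, and we characterize the networks that attain it (Theorem 2). As an example we solve a feedforward counterpart of the ring lattice of [4] in the large network limit (Theorems 3 and 4). The solution leads to an answer for all feedforward networks of bounded norm (Theorem 5).

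## II. Neural complexity

Let $H$ be the entropy of a stationary system of $n$ nodes, and $\langle H\rangle_k$ the mean entropy of its subsystems of size $k$. Neural complexity is

$$\mathcal C_N=\sum_{k=1}^{n-1}\Big(\langle H\rangle_k-\frac kn H\Big).$$

### A. The Gaussian model

Following [4,5], let $C_{ij}$ be the real weight from node $i$ to node $j$, and let the row vector of activations obey

$$d\mathbf X=-\mathbf XB\,dt+d\mathbf W,\qquad B=I-C,$$

where $\mathbf W$ is a standard Wiener process. **Throughout, $C$ has zero diagonal and is stable**, meaning that its eigenvalues have real part less than $1$. We write $\|\cdot\|$ for the Euclidean and operator norms. The letter $M$ denotes an upper bound on $\|C\|$, and $b=1+M$.

Let $\Sigma$ be twice the stationary covariance, so that $\Sigma=I$ when $C=0$. It solves $B^T\Sigma+\Sigma B=2I$. By Plancherel's theorem,

$$f^*\Sigma f=\frac1\pi\int_{-\infty}^{\infty}\|R(\omega)f\|^2\,d\omega,\qquad R(\omega)=(i\omega I+B)^{-1}.\tag{1}$$

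The entropy gained through coupling is $\mathcal H=\frac12\ln\det\Sigma$.

For a set $S$ of nodes, let $\Sigma_S$ be the corresponding principal submatrix. The mutual information between $S$ and its complement is

$$\mathrm{MI}(S)=\tfrac12\big(\ln\det\Sigma_S+\ln\det\Sigma_{S^c}-\ln\det\Sigma\big).$$

Under $\mathbb E_p$, let each node belong to $S$ independently with probability $p$, and put $\mathbb E=\int_0^1\mathbb E_p\,dp$. Under $\mathbb E$ the size of $S$ is uniform on $\{0,\dots,n\}$. Hence, as in [6],

$$\frac{\mathcal C_N}{n+1}=\frac12\,\mathbb E\,\mathrm{MI}(S)=\frac12\int_0^1\big(\mathbb E_p\ln\det\Sigma_S-p\ln\det\Sigma\big)\,dp.\tag{2}$$

This quantity is additive over disconnected components. The integrand is nonnegative by Szász's inequality for principal minors [11]:

$$\mathbb E_p\ln\det\Sigma_S\ge p\ln\det\Sigma.\tag{3}$$

Let $P=\Sigma^{-1}$ have eigenvalues $x_1,\dots,x_n$, and let $C^s$ and $C^a$ be the symmetric and antisymmetric parts of $C$. The Lyapunov equation gives $PC^T+CP=2P-2P^2$. In an orthonormal eigenbasis of $P$, marked by a tilde, this reads

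$$\tilde C^s_{ii}=1-x_i,\qquad \tilde C^s_{ij}=\frac{x_i-x_j}{x_i+x_j}\,\tilde C^a_{ij}\quad(i\ne j).\tag{4}$$

In particular,

$$\operatorname{tr}P=n,\qquad \Sigma\succeq I/b.\tag{5}$$

### B. Complexity and entropy

The entropy $\mathcal H$ makes no reference to subsystems. It nevertheless fixes the order of magnitude of the complexity.

**Theorem 1.** *Every stable $C$ with zero diagonal and $\|C\|\le M$ satisfies*

$$\frac{\mathcal H}{144(1+M)^2}\le\frac{\mathcal C_N}{n+1}\le\frac{\mathcal H}{2}.$$

*Proof.* Let $\sigma$ be the diagonal matrix equal to $1$ on $S$ and $-1$ elsewhere, and put $P'=\sigma P\sigma$. Then $(P+P')/2=P_S\oplus P_{S^c}$. Jacobi's identity for complementary minors gives

$$2\,\mathrm{MI}(S)=\ln\det\frac{P+P'}2-\ln\det P.\tag{6}$$

The matrix $(P+P')/2$ has trace $n$, so its determinant is at most $1$. Thus $\mathrm{MI}(S)\le\mathcal H$, and (2) gives the upper bound.

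For the lower bound, set $J=\sum_i(x_i-1)\ln x_i$. Since $\sum x_i\ln x_i\ge\sum(x_i-1)=0$, we have $J\ge2\mathcal H$. By (4), $J=-\operatorname{tr}(C\ln P)$.

We first bound the Frobenius norm of $C^s$. Put $\tau_i=(x_i-1)/(x_i+1)=\tanh(\frac12\ln x_i)$. Subadditivity of $\tanh$ on $[0,\infty)$ gives $|x_i-x_j|/(x_i+x_j)\le|\tau_i|+|\tau_j|$. The rows and columns of $\tilde C^a$ have length at most $M$, so (4) yields

$$\|C^s\|_F^2\le\sum_i(x_i-1)^2+4M^2\sum_i\tau_i^2\le\Big(1+\frac M2+2M^2\Big)J\le2b^2J.\tag{7}$$

The middle step uses $(x-1)\ln x\ge2(x-1)^2/(x+1)$ and $0<x_i\le b$.

Let $e^{\ell_i}$ be the eigenvalues of $P^{-1}P'$. Since $\sum\ell_i=0$, the right side of (6) equals $\sum\ln\cosh(\ell_i/2)$. We use the majorization form of the Golden–Thompson inequality [12]: for symmetric $U$ and $V$, the eigenvalues of $U+V$ are majorized by the logarithms of the eigenvalues of $e^Ue^V$. Let $Y=\ln P'-\ln P$ have eigenvalues $y_i$ and orthonormal eigenvectors $u_i$. As $\ln\cosh$ is convex,

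$$2\,\mathrm{MI}(S)\ge\sum_i\ln\cosh(y_i/2).$$

For $|s|<1$, concavity of the logarithm gives

$$\ln\cosh y\ge sy-\tfrac{1+s}2\ln(1+s)-\tfrac{1-s}2\ln(1-s)\ge sy-s^2.$$

Apply this to the $i$th term with $s=t\,u_i^TC^su_i$, where $t=1/(12b^2)$. We obtain

$$2\,\mathrm{MI}(S)\ge\frac t2\operatorname{tr}(YC)-t^2\|C^s\|_F^2.$$

For $i\ne j$ we have $\mathbb E\,\sigma_{ii}\sigma_{jj}=\int_0^1(2p-1)^2dp=\frac13$. Because $C$ has zero diagonal, $\mathbb E\,\sigma C\sigma=C/3$. Therefore

$$\mathbb E\operatorname{tr}(YC)=-\tfrac23\operatorname{tr}(C\ln P)=\tfrac23J.$$

Together with (7), this gives $2\,\mathbb E\,\mathrm{MI}(S)\ge tJ/3-2b^2t^2J=J/(72b^2)$. The result follows from (2) and $J\ge2\mathcal H$. ∎

The exponent $2$ in the lower bound is optimal. For two nodes with $C_{12}=1+k$ and $C_{21}=1-k$, where $k>0$, one finds $\Sigma_{12}=k^{-2}$ and $\det\Sigma=1+k^{-2}$. Hence $\mathcal C_N/\mathcal H\sim1/(2k^2)$ as $k\to\infty$, while $\|C\|=1+k$. Theorem 4 will show that the upper constant $\frac12$ is also optimal.

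## III. Relating complexity to amplification

Complexity can be made arbitrarily large by approaching instability, so a comparison of networks needs a stability margin. Fix $M$ and $0\le w<1$. Call a network *admissible* if $\|C\|\le M$ and all eigenvalues of $C$ have real part at most $w$. Subject to the norm bound, this includes every feedforward network and every network normalized to spectral radius $w$ as in [5].

If an admissible $C$ is normal, then $C^s\preceq wI$, and (4) gives $x_i\ge1-w$. By Theorem 1,

$$\mathcal C_N\le\frac{n(n+1)}4\ln\frac1{1-w}.\tag{8}$$

This covers symmetric networks and circulant ring lattices. For general networks the relevant quantity is the peak gain $G=\max_\omega\|R(\omega)\|$.

**Theorem 2.** *Every admissible network satisfies*

$$\mathcal C_N\le\frac{n(n+1)}4\ln(3bG^2)\le\frac{n^2(n+1)}2\ln\frac{3b}{1-w}.\tag{9}$$

*Conversely, for each $\varepsilon>0$ there are $\delta>0$ and $n_0$, depending only on $\varepsilon,M,w$, such that every admissible network with $n\ge n_0$ and $G\ge e^{\varepsilon n}$ has $\mathcal C_N\ge\delta n^3$.*

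*Proof.* For $|\omega|\ge2b$ we have $\|R(\omega)\|\le2/|\omega|\le1/b\le\|R(0)\|$. So $G\ge1/b$, and $G$ is attained at some $\omega_0\in[-2b,2b]$. Splitting (1) at $\pm2b$ gives

$$\|\Sigma\|\le\frac{4b}\pi G^2+\frac4{\pi b}\le3bG^2.$$

The singular values of $i\omega_0I+B$ are at most $3b$, and their product is at least $(1-w)^n$. Hence $G\le(3b)^{n-1}(1-w)^{-n}$. Now (9) follows from Theorem 1.

For the converse, we show that one strongly amplified direction forces linearly many. All constants below depend only on $\varepsilon,M,w$.

Choose a unit vector $v\in\mathbb C^n$ with $\|R(\omega_0)v\|=G$. By Cramer's rule,

$$\|R(\omega)v\|^2=\frac{h(\omega)}{|\det(i\omega I+B)|^2},$$

where $h$ is a nonnegative polynomial of degree at most $2n$. The logarithmic derivative of the denominator has modulus at most $2n/(1-w)$. Take an interval in $[-2b,2b]$ that contains $\omega_0$ and has length $\ell=\min\{1,\varepsilon(1-w)/4\}$. On it, the denominator varies by a factor of at most $e^{\varepsilon n/2}$.

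We use Remez's inequality [13] in the following form. If a real polynomial of degree at most $d$ has modulus at most $1$ on a fraction $1-\eta$ of an interval, then its modulus is at most $[(1+\sqrt\eta)/(1-\sqrt\eta)]^d$ on the whole interval. Choose $\eta>0$ so that the bracket is less than $e^{\varepsilon/4}$. Then $h\ge e^{-\varepsilon n/2}h(\omega_0)$ on a subset $E$ of our interval with measure at least $\eta\ell$. Consequently

$$\|R(\omega)v\|\ge e^{\varepsilon n/2}\qquad(\omega\in E).\tag{10}$$

Every nonzero polynomial of degree at most $k$ is a scalar multiple of a product

$$q(z)=\prod_j\frac{z-z_j}{1+|z_j|}$$

with at most $k$ factors. Each factor has norm at most $b$ at $z=B$, and modulus at most $2b$ at $z=-i\omega$ for $\omega\in E$. Thus $\|q(B)\|\le b^k$. Telescoping $q(B)-q(-i\omega)I$ one factor at a time gives

$$\|R(\omega)q(B)-q(-i\omega)R(\omega)\|\le(4b)^k.\tag{11}$$

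On $[-2b,2b]$, the ratio $|i\omega+z_j|/(1+|z_j|)$ is at least $\frac14$ if $|z_j|\ge4b$, and at least $|\omega+\operatorname{Im}z_j|/(5b)$ otherwise. The mean of its logarithm over $E$ is therefore at least $-\ln A$, for a constant $A\ge1$. By Jensen's inequality, the root mean square of $|q(-i\omega)|$ over $E$ is at least $A^{-k}$.

Put $f=q(B)v$. Equations (1), (10) and (11) give

$$(f^*\Sigma f)^{1/2}\ge(\eta\ell/\pi)^{1/2}\big(A^{-k}e^{\varepsilon n/2}-(4b)^k\big).$$

Take $k=\lfloor\kappa n\rfloor$ with $\kappa>0$ sufficiently small. For large $n$ the right side exceeds $e^{\varepsilon n/4}b^k$. So $f\ne0$ and $f^*\Sigma f\ge e^{\varepsilon n/2}\|f\|^2$.

This inequality therefore holds on a subspace of dimension $k+1$, and $\Sigma$ has at least $k+1$ eigenvalues of size at least $e^{\varepsilon n/2}$. The others are at least $1/b$. Hence $2\mathcal H\ge\kappa\varepsilon n^2/2-n\ln b$, and Theorem 1 completes the proof. ∎

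For nonnegative weights the criterion becomes a count of walks. Give each walk the product of its edge weights, and let

$$\mathcal W=\sum_{r\ge0}\sum_{i,j}(C^r)_{ij}$$

be the total weight of all walks.

**Corollary.** *For a sequence of admissible networks with nonnegative weights and fixed $M,w$, we have $\liminf\mathcal C_N/n^3>0$ if and only if $\liminf n^{-1}\ln\mathcal W>0$.*

*Proof.* By the Perron–Frobenius theorem the spectral radius is at most $w$. So $R(\omega)=\sum_r(1+i\omega)^{-r-1}C^r$ is dominated entrywise by $R(0)$. Thus $G=\|R(0)\|$, which lies between $\mathcal W/n$ and $\mathcal W$. Apply Theorem 2. ∎

The closed walks contribute only $\operatorname{tr}R(0)\le n/(1-w)$ to $\mathcal W$. The criterion is therefore always met through open walks.

## IV. Example

We consider nodes on a line, with weights that point forward and decay exponentially with distance:

$$C_{ij}=g(1-a)a^{j-i-1}\quad(j>i),\qquad C_{ij}=0\quad(j\le i).\tag{12}$$

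Here $g>0$ and $0\le a<1$ are fixed, and $\|C\|\le g$. The case $a=0$ is the chain $1\to2\to\dots\to n$ with weight $g$.

We need the following facts about the logarithmic capacity of a compact plane set [14].

- It depends only on the outer boundary, scales linearly under dilation, and is continuous along decreasing sequences of compact sets.
- If a conformal map between the exteriors of two such sets behaves like $z\mapsto\lambda z$ at infinity, it multiplies the capacity by $|\lambda|$. The unit disc has capacity $1$, and $[0,1]$ has capacity $\frac14$.
- The area of the set is at most $\pi\operatorname{cap}^2$.
- If the capacity is positive, the maximum of $\sum_{k<l}\ln|u_k-u_l|$ over $m$ points of the set is $\frac12m^2\ln\operatorname{cap}+o(m^2)$ (Fekete–Szegő).

### A. The large network limit

Let $D$ be the closed disc with diameter $[a,\,a+g(1-a)]$, and let $K$ be its union with the closed unit disc. Let $\Lambda$ be the arc from $-i\pi$ to $i\pi$ traced by $\ln z$ as $z$ runs once around $\partial K$. For $0<p\le1$, define

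$$K_p=\{e^{\zeta/p}:\zeta\in\Lambda\},\qquad\Phi(p)=p^2\ln\operatorname{cap}K_p.$$

**Theorem 3.** *For the lattice (12), with $g$ and $a$ fixed, $\mathcal H/n^2\to\frac12\Phi(1)$ and*

$$\lim_{n\to\infty}\frac{\mathcal C_N}{n^3}=c(g,a):=\frac12\int_0^1\big[\Phi(p)-p\,\Phi(1)\big]\,dp.\tag{13}$$

*The limit is zero for $g\le1$ and positive for $g>1$.*

The link between Gram determinants of consecutive powers and capacity is classical. Our task is to handle an irregular set of powers. For real $\alpha_1<\dots<\alpha_m$, put

$$V(\alpha)=\max_{\zeta_1,\dots,\zeta_m\in\Lambda}\big|\det(e^{\alpha_l\zeta_k})_{k,l}\big|.$$

This is positive, since the exponentials are linearly independent on $\Lambda$. Implied constants in this subsection depend only on $g$ and $a$, unless stated otherwise.

**Lemma 1.** *Uniformly over nonempty $S=\{j_1<\dots<j_m\}\subseteq\{1,\dots,n\}$, with $n\ge2$,*

$$\ln\det\Sigma_S=2\ln V(j_1,\dots,j_m)+O(n\ln n).$$

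*Proof.* Let $Z$ be the shift matrix with $Z_{i,i+1}=1$, so that $C=g(1-a)Z(I-aZ)^{-1}$. Then

$$R(\omega)=\frac{(I-aZ)(I-zZ)^{-1}}{1+i\omega},\qquad z=a+\frac{g(1-a)}{1+i\omega}.$$

The map $\omega\mapsto z$ carries $d\omega/[\pi(1+\omega^2)]$ to the uniform probability measure on $\partial D$. So (1) becomes

$$f^*\Sigma f=\operatorname*{mean}_{z\in\partial D}\|(I-aZ)F(z)\|^2,\qquad F_s(z)=\sum_{j\ge s}f_jz^{j-s}.\tag{14}$$

Write $f(z)=\sum_jf_jz^j$ and $\|f\|_K=\max_K|f(z)|$. We claim that

$$\frac{(1-a)^2}{(1+g)^2\,n}\,\|f\|_K^2\le f^*\Sigma f\le16n^2\|f\|_K^2.\tag{15}$$

Parseval's identity gives $\|f\|\le\|f\|_K$. For $z\in D$ we then have $|F_s(z)|\le2\sqrt n\,\|f\|_K$. If $|z|\le1$, this follows from Cauchy–Schwarz. If $|z|>1$, first write $F_s(z)=z^{-s}f(z)-\sum_{j<s}f_jz^{j-s}$. The upper bound in (15) follows.

For the lower bound, (5) gives $|f(z)|^2\le n(1+g)f^*\Sigma f$ on the unit disc. On $D$ we have $f(z)=zF_1(z)$ and $|z|\le1+g$. Since $F_1$ has degree less than $n$,

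$$\max_D|F_1|^2\le n\operatorname*{mean}_{\partial D}|F_1|^2\le n(1-a)^{-2}f^*\Sigma f.$$

This proves (15).

Now choose $\zeta_1,\dots,\zeta_m$ attaining $V(j_1,\dots,j_m)$, and let $Q=(e^{j_l\zeta_k})$. For $f$ supported on $S$, the vector $Qf$ lists the values $f(e^{\zeta_k})$. By Cramer's rule and maximality, any value of $f$ on $\partial K$ is a combination of these with coefficients of modulus at most $1$. The maximum principle gives

$$m^{-1/2}\|Qf\|\le\|f\|_K\le m^{1/2}\|Qf\|.$$

So the quadratic forms $\Sigma_S$ and $Q^*Q$ agree within factors $n^{O(1)}$. Taking determinants proves the lemma. ∎

The next lemma lets us move the exponents. It relies on one geometric property of $\Lambda$. Let $\zeta_0=\ln\max\{1,\,a+g(1-a)\}$ be its real point. Then $\operatorname{Re}\zeta$ is nonincreasing as $\zeta$ travels along $\Lambda$ away from $\zeta_0$ in either direction. Representing exponential sums by rational functions, as we do below, is a standard device in the theory of Müntz polynomials [13].

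**Lemma 2.** *Let $\alpha$ and $\beta$ be increasing $m$-tuples of positive reals, each with consecutive gaps at least $1$. If $|\alpha_l-\beta_l|\le d$ for all $l$, where $d\ge1$, then*

$$|\ln V(\alpha)-\ln V(\beta)|=O(md\ln 2m).$$

*Proof.* Put $\Pi_\alpha(s)=\prod_l(s-\alpha_l)$. For $0\le r<m$, define

$$F_r^\alpha(\zeta)=\sum_l\frac{\alpha_l^r}{\Pi_\alpha'(\alpha_l)}\,e^{\alpha_l(\zeta-\zeta_0)}.$$

As a function of $\zeta-\zeta_0\ge0$, this has Laplace transform $s^r/\Pi_\alpha(s)$. Partial fractions give

$$\frac{\Pi_\alpha(s)}{\Pi_\beta(s)}=1+\sum_l\frac{\rho_l}{s-\beta_l},\qquad\rho_l=\frac{\Pi_\alpha(\beta_l)}{\Pi_\beta'(\beta_l)},$$

where

$$|\rho_l|\le d\prod_{k\ne l}\Big(1+\frac d{|k-l|}\Big)\le d\,e^{2d(1+\ln m)}.$$

By the convolution theorem,

$$F_r^\beta(\zeta)=F_r^\alpha(\zeta)+\int_{\zeta_0}^\zeta\sum_l\rho_l\,e^{\beta_l(\zeta-\xi)}F_r^\alpha(\xi)\,d\xi.$$

Both sides are entire, so this holds for all complex $\zeta$ and any path of integration.

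For $\zeta\in\Lambda$, integrate along $\Lambda$. Then $\operatorname{Re}(\zeta-\xi)\le0$, so the exponentials in the kernel have modulus at most $1$. Thus $F_r^\beta(\zeta)$ is the integral of $F_r^\alpha$ against a complex measure on $\Lambda$ that does not depend on $r$ and has total variation at most $e^{O(d\ln2m)}$.

Let $\tilde V(\alpha)=\max_{\zeta_k\in\Lambda}|\det(F_r^\alpha(\zeta_k))|$. Multilinearity of the determinant gives

$$\tilde V(\beta)\le e^{O(md\ln2m)}\,\tilde V(\alpha).$$

With $\Delta(\alpha)=\prod_{k<l}(\alpha_l-\alpha_k)$, Vandermonde's formula gives

$$\tilde V(\alpha)=V(\alpha)\,e^{-\zeta_0\sum_l\alpha_l}/\Delta(\alpha).$$

Finally, $|\sum_l(\alpha_l-\beta_l)|\le md$, and

$$\frac{\Delta(\beta)}{\Delta(\alpha)}\le\prod_{k<l}\Big(1+\frac d{l-k}\Big)\le e^{md(1+\ln m)}.$$

This bounds $V(\beta)/V(\alpha)$ as required. Exchanging $\alpha$ and $\beta$ completes the proof. ∎

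*Proof of Theorem 3.* Fix $0<p\le1$. Select each positive integer independently with probability $p$, obtaining $j_1<j_2<\cdots$. Let $S$ consist of the $m$ selected integers not exceeding $n$. Almost surely $m/n\to p$, and $\max_{l\le m}|j_l-l/p|\le n^{2/3}$ for all large $n$, by the law of the iterated logarithm. The two lemmas give

$$\ln\det\Sigma_S=2\ln V(1/p,2/p,\dots,m/p)+o(n^2).$$

Substituting $u_k=e^{\zeta_k/p}$, we have

$$V(1/p,\dots,m/p)=\max_{u_k\in K_p}\prod_k|u_k|\prod_{k<l}|u_k-u_l|.$$

Since $1\le|u_k|\le e^{\zeta_0/p}$, the Fekete–Szegő theorem yields

$$n^{-2}\ln\det\Sigma_S\to\Phi(p)\quad\text{almost surely}.$$

The case $p=1$ gives the limit of $\mathcal H/n^2$. By (5) and the proof of (9), $n^{-2}\ln\det\Sigma_S$ is bounded uniformly in $n$ and $S$. Dominated convergence in (2) therefore gives (13).

For $g\le1$, every $K_p$ is the unit circle, so $\Phi=0$. For $g>1$, the area of $K$ exceeds $\pi$, so $\Phi(1)>0$. Theorem 1 then gives $c(g,a)>0$. ∎

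### B. The chain

Take $a=0$ and write $c(g)=c(g,0)$. Put $L(g)=0$ for $g\le1$, and for $g>1$ define

$$L(g)=\ln\frac{\nu\sin\theta}{\sin\nu\theta},\qquad\theta=\arccos\frac1g,\qquad\nu=\frac\pi{\pi-\theta}.\tag{16}$$

**Theorem 4.** *For the chain, $\Phi(1)=L(g)$. As $g\downarrow1$,*

$$c(g)\sim\frac{L(g)}4\sim\frac{\sqrt2}{6\pi}(g-1)^{3/2}.$$

*As $g\to\infty$, with $A_G$ denoting Glaisher's constant,*

$$c(g)\to\frac12\int_0^1p\ln\frac{2\,\Gamma(p+1)^2}{\Gamma(2p+1)}\,dp=\frac1{32}+\frac{\ln2\pi}8-\frac34\ln A_G=0.0744\ldots$$

*Proof.* Let $g>1$. The two circles bounding $K$ meet at $e^{\pm i\theta}$. The map $u=(z-e^{-i\theta})/(z-e^{i\theta})$ sends the exterior of $K$ to the sector $-\theta<\arg u<\pi-2\theta$. Then $v=(e^{i\theta}u)^\nu$ ranges over the upper half-plane, and

$$\frac{v-e^{-i\nu\theta}}{v-e^{i\nu\theta}}$$

ranges over the exterior of the unit disc. As $z\to\infty$, its modulus is asymptotic to $|z|\sin(\nu\theta)/(\nu\sin\theta)$. This proves $\Phi(1)=L(g)$.

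The radial function of $K$ is $\max(1,g\cos\psi)$, which is nonincreasing in $|\psi|$ on $[-\pi,\pi]$. Filling in the outer boundary of $K_p$ therefore gives

$$\{re^{i\psi}:|\psi|\le\pi,\ 0\le r\le\max(1,g\cos p\psi)^{1/p}\}.\tag{17}$$

The area bound and Jensen's inequality give

$$\Phi(p)\ge\frac1{2\pi}\int_{-p\pi}^{p\pi}\ln\max(1,g\cos\psi)\,d\psi\ge0.$$

For $p\ge\theta/\pi$ the middle expression is independent of $p$, and it is asymptotic to $\theta^3/(3\pi)$ as $g\downarrow1$. Expanding (16) gives $L(g)\sim\theta^3/(3\pi)$ as well. Hence (13) gives $c(g)\ge(\frac14-o(1))L(g)$, while Theorem 1 gives $c(g)\le L(g)/4$. Since $\theta^2\sim2(g-1)$, the first asymptotic formula follows.

As $g\to\infty$, the sets (17), rescaled by $g^{-1/p}$, decrease to

$$K_p^\infty=\{re^{i\psi}:|\psi|\le\pi,\ 0\le r\le\max(0,\cos p\psi)^{1/p}\}.$$

For $p<1$, the map $u=z^{-p}$ sends the lower half of the exterior of $K_p^\infty$ onto $\{0<\arg u<p\pi,\ \operatorname{Re}u<1\}$. This is a possibly unbounded triangle, with angle $p\pi$ at $0$ and angle $\pi/2$ at $1$. It is the image of the upper half-plane under the Schwarz–Christoffel map

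$$u(t)=\frac1{\mathrm B(p,\frac12)}\int_0^ts^{p-1}(1-s)^{-1/2}\,ds,$$

where $\mathrm B$ is the beta function. By reflection, $1/t\mapsto z=u(t)^{-1/p}$ maps the exterior of $[0,1]$ conformally onto the exterior of $K_p^\infty$. As $t\to0$ we have $z\sim[p\,\mathrm B(p,\frac12)]^{1/p}/t$. The duplication formula then gives

$$\operatorname{cap}K_p^\infty=\frac14\big[p\,\mathrm B(p,\tfrac12)\big]^{1/p}=\Big[\frac{\Gamma(p+1)^2}{\Gamma(2p+1)}\Big]^{1/p}.$$

This also holds for $p=1$, where the set is a disc of radius $\frac12$.

Thus $\Phi(p)-p\ln g$ is nonpositive and decreases to $p^2\ln\operatorname{cap}K_p^\infty$. Monotone convergence in (13) gives the stated integral. Its value follows from $\int_0^1\ln\Gamma(x)\,dx=\frac12\ln2\pi$ and $\int_0^1x\ln\Gamma(x)\,dx=\frac14\ln2\pi-\ln A_G$. ∎

For the chain, the third-order approximation of [5] is $(n^2-1)g^2/48$. For every fixed $g>1$, the true complexity exceeds this by a factor of order $n$.

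Spectral normalization does not remove the discrepancy. Adding one disconnected reciprocal pair of weight $w\in(0,1)$ makes the spectral radius exactly $w$ and leaves both leading terms unchanged. By contrast, closing the chain into a uniform ring and normalizing it reduces the complexity to $O(n^2)$, by (8).

### C. The most complex feedforward networks

Let $\mathcal F_n(M)$ be the maximum of $\mathcal C_N$ over feedforward networks with $n$ nodes and $\|C\|\le M$. Weights may have either sign.

**Theorem 5.** *For every fixed $M>0$,*

$$\frac{L(M)}{48}\le\liminf_{n\to\infty}\frac{\mathcal F_n(M)}{n^3}\le\limsup_{n\to\infty}\frac{\mathcal F_n(M)}{n^3}\le\frac{L(M)}4.$$

*As $M\downarrow1$, both the lower and the upper limit are asymptotic to the chain's value $c(M)\sim\frac{\sqrt2}{6\pi}(M-1)^{3/2}$.*

*Proof.* Order the nodes so that $C$ is strictly upper triangular, and put $T=C/M$. Let $\Sigma^\circ$ belong to the chain of weight $M$. The ratio of the $m$th leading principal minor of $\Sigma$ to the preceding one is

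$$\min\{f^*\Sigma f:\ f_m=1,\ f_j=0\text{ for }j>m\}.$$

For the chain, write the minimizer as $q(Z)e_m$, where $e_m$ is the $m$th coordinate vector and $q$ is a polynomial with $q(0)=1$. Expand $q(x)/(1-zx)=\sum_rh_r(z)x^r$. By (14), the chain's minimum is the mean of $\sum_{r<m}|h_r(z)|^2$ over $\partial D$.

For our network, $f=q(T)e_m$ satisfies the constraints, and $T^me_m=0$. The change of variables leading to (14) gives

$$f^*\Sigma f=\operatorname*{mean}_{z\in\partial D}\Big\|\sum_{r<m}h_r(z)T^re_m\Big\|^2\le m\operatorname*{mean}_{z\in\partial D}\sum_{r<m}|h_r(z)|^2,$$

because $\|T\|\le1$. Multiplying over $m$, we find $\det\Sigma\le n!\det\Sigma^\circ$. By Theorems 3 and 4, $\mathcal H\le\frac12n^2L(M)+o(n^2)$, uniformly over the networks in question. Theorem 1 gives the upper bound.

For the lower bound let $n=2m$, and now let $\Sigma^\circ$ belong to the chain of weight $M$ on $m$ nodes. Replace each node by a layer of two nodes, setting

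$$C=MZ\otimes\Pi,\qquad\Pi=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

This network is feedforward and has norm at most $M$. We have $\Sigma=\Sigma^\circ\otimes\Pi+I\otimes(I-\Pi)$, so $\det\Sigma=\det\Sigma^\circ$.

Let $\bar S$ be the set of layers met by $S$, and form $S'\subseteq S$ by keeping one node from each. Then $\Sigma_{S'}\succeq\frac12\Sigma^\circ_{\bar S}$. By (5), restoring any remaining node multiplies the determinant by at least $1/b$. Hence

$$\ln\det\Sigma_S\ge\ln\det\Sigma^\circ_{\bar S}-O(n).$$

Under $\mathbb E_p$, layers belong to $\bar S$ independently with probability $2p-p^2$. Equations (2) and (3) give

$$\frac{\mathcal C_N}{n+1}\ge\frac12\int_0^1(p-p^2)\,dp\ \ln\det\Sigma^\circ-O(n)=\frac{n^2L(M)}{48}+o(n^2).$$

For odd $n$, add an isolated node. The final assertion follows from Theorem 4, since both limits lie between $c(M)$ and $L(M)/4$. ∎

## V. Discussion

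Among networks of bounded norm with a fixed stability margin, neural complexity grows at most cubically. Whenever the norm bound exceeds $1$, a network with no cycle of any orientation attains that order. Symmetric networks and circulant lattices in the same class stay within quadratic order, however many cycles they contain.

These results are compatible with the expansion of [4,5], which concerns weak coupling. They do limit its interpretation. A small spectral radius does not control its relative error in large networks, even when the norm is bounded. Nor are cyclic motifs necessary for high complexity. In admissible excitatory networks, cubic growth is decided by the total weight of the open walks.

The mechanism also qualifies the measure itself. By Theorem 1 and Hadamard's inequality, cubic complexity requires some node to have exponentially large variance. Real neurons would saturate well before this. The cubic law is thus a property of the linear Gaussian model, and a high score in that model may simply reflect amplified noise.

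Two questions remain open. First, we have not found the exact optimum in Theorem 5 for fixed $M>1$. The chain is optimal to leading order near threshold, but not for large $M$, since $c(M)$ stays bounded while $L(M)\sim\ln M$. Second, Lemma 2 uses the fact that $\Lambda$ has a single peak. For admissible lattices that amplify several separated frequency bands, Theorem 2 still decides whether growth is cubic, but finding the coefficient will need a further idea.
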